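# Gibbs samplers learn Dirichlet process mixtures of Gaussians at the rate $n^{-2/3}$ in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures are usually fitted by Gibbs sampling. Their statistical theory describes the exact posterior, which the sampler need not reach in polynomial time. We determine the worst-case accuracy of the sampler itself for Gaussian location mixtures with bounded means, in any fixed dimension. From any starting partition, polynomially many sweeps of the standard samplers give a density estimate with squared Hellinger risk $n^{-2/3+o(1)}$. We assume nothing about mixing, separation or the number of components. The proof shows that a metastable state cannot be improved by creating one cluster while reweighting all the others, and then chooses the reweighting to act as a control variate. We also prove that the exponent $2/3$ is optimal in this generality. In an example built from Chebyshev quadrature, the samplers stay at error at least $n^{-2/3-\varepsilon}$ for superpolynomial time, although the exact posterior has error $n^{-1+o(1)}$.

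## I. Introduction

The Dirichlet process mixture [1, 2] is the basic model of Bayesian nonparametric clustering and density estimation. For mixtures of Gaussians, its posterior approaches the true density at a nearly parametric rate, with squared Hellinger error $(\log n)^{O(1)}/n$ [3]. In practice the posterior is replaced by the output of a Gibbs sampler that reassigns one observation at a time [4–7]. These samplers can stay in one mode for very long periods [8]. How accurate, then, is the estimate that a sampler returns after polynomially many steps?

The usual approach combines a mixing time bound with a contraction theorem for the posterior. It cannot answer the question in general, because mixing can take superpolynomial time. A chain that has not mixed may sit in a region of negligible posterior mass, about which contraction theorems say nothing.

Such a chain does, however, reach equilibrium along paths of moves that cross no barrier. We find a family of these paths that forces the error down to $n^{-2/3+o(1)}$, and we construct a barrier that stops the chain at essentially that error.

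### A. Prior work and motivation

The closest work on these samplers is by Petrone, Roberts and Rosenthal [9]. They proved uniform ergodicity with an explicit rate, and left sharper quantitative bounds as an open problem. We address the statistical form of that problem, which asks for the accuracy of the output in place of its distance to the posterior. Recent analyses give asymptotic variance comparisons and scaling limits under the prior [10], or the cost of one iteration [11]. For finite Gaussian mixtures, Gibbs sampling can mix exponentially slowly [12]. Polynomial-time sampling is known for specially designed algorithms [13, 14]. We are not aware of a published polynomial-time risk bound for the standard Dirichlet process samplers.

Guarantees for chains that have not mixed were obtained from entropy dissipation by Balasubramanian et al. [15] and Liu et al. [16]. Jayakumar et al. [17] proved that a distribution in approximate detailed balance has, on average, nearly correct single-variable conditionals. Our Proposition 1 is a version of these facts for a systematic scan.

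Improving a mixture by adding one atom is the vertex direction method [18], analyzed statistically by Li and Barron [19]. Our variance reduction is related to control functionals [20] and kernel quadrature [21], and we compare Gaussian mixtures through their moments as in [22]. The lower bound has an analogue in sparse regression, where local optima can have a slower rate than the global optimum [23].

### B. Extended summary of results

Informally, our main result is the following.

*For Gaussian location mixtures with bounded means, the squared Hellinger error that the standard Dirichlet process Gibbs samplers guarantee in polynomial time is $n^{-2/3}$, up to factors $n^{o(1)}$.*

Section II defines the samplers and shows that their law is metastable at most times. Section III proves the upper bound in two steps.

First, Theorem 1 shows that a mixing measure $G$ drawn from a metastable law is almost never improved much by a *compensated birth*. This move adds an atom at a point $\phi$ and multiplies the existing weights by a function that depends on $\phi$. It changes every weight, yet its cost under the prior is bounded by a constant.

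Second, Proposition 2 chooses the compensation. A rough calculation explains the exponent. Let $\Delta$ be the squared error of $G$, and draw $\phi$ from the true mixing measure. A birth of weight $t$ raises the log-likelihood by about $n(t\Delta-t^2V)$, where $V$ is the variance of the move. Metastability therefore forces $n\Delta^2/V$ to be at most logarithmic. An ordinary birth has $V$ of order one, which only gives $\Delta\approx n^{-1/2}$. Our compensation achieves $V\approx\sqrt\Delta$, which gives $\Delta\approx n^{-2/3}$. Theorem 2 makes this rigorous.

Section IV gives the matching lower bound, Theorem 3. All proofs are in the appendices.

## II. Samplers and metastability

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $\Theta$ be a compact subset of the ball of radius $R$ about the origin. For a signed measure $\mu$ on $\Theta$, write $f_\mu=\gamma*\mu$, and let $|\mu|$ be its total variation norm. The squared Hellinger distance is $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

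The prior $\Pi$ is the Dirichlet process with concentration $\alpha$ and base probability measure $H$ on $\Theta$. Given data $x_1,\dots,x_n$, the posterior of $G$ and the latent means $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is
$$
\pi(dG,d\boldsymbol\theta)=\frac1Z\,\Pi(dG)\prod_{i=1}^n\gamma(x_i-\theta_i)\,G(d\theta_i).
$$
We write $L(G)=\prod_i f_G(x_i)$, and use $\pi$ for the marginals as well. Given $G$, the $\theta_i$ are independent, and we call their joint law $\pi_G$. Given $\boldsymbol\theta$, the measure $G$ is a Dirichlet process with parameter $\alpha H+\sum_i\delta_{\theta_i}$. For a law $\nu$ of $\boldsymbol\theta$, the notation $G\sim\nu$ means that $\boldsymbol\theta\sim\nu$ and $G$ is then drawn from this conditional.

Ties among the $\theta_i$ partition the observations into clusters. If $H$ has atoms, we attach an independent uniform tag to each draw from $H$, so that distinct clusters remain distinguishable.

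We consider the following three sweeps, which are Algorithms 1–3 of Neal [7].

* **S1** [4]. For $i=1,\dots,n$, redraw $\theta_i$ from $\pi(\cdot\mid\boldsymbol\theta_{-i})\propto\gamma(x_i-\cdot)\,(\alpha H+\sum_{j\ne i}\delta_{\theta_j})$.
* **S2** [5]. Run S1, then redraw each cluster location from its posterior given the partition.
* **S3** [6]. For $i=1,\dots,n$, redraw the cluster of $i$ given the partition of the other indices, with the locations integrated out. To keep track of $\boldsymbol\theta$, then redraw the locations of the at most two clusters that changed.

Each sampler starts from an arbitrary partition, which may depend on the data, with locations drawn from their posterior. Let $\nu_s$ be the law of the state $\boldsymbol\theta^s$ after $s$ sweeps. The output is the usual averaged predictive density $f_{\hat G_T}$, where
$$
\hat G_T=\frac1T\sum_{s=0}^{T-1}\frac{\alpha H+\sum_i\delta_{\theta_i^s}}{\alpha+n}.
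$$

**Definition 1 (Metastability).** A law $\nu\ll\pi$ is $\eta$-metastable if
$$
\mathcal E(\nu):=\sum_{i=1}^n\mathbb E_\pi\operatorname{Var}_\pi\Big(\sqrt{d\nu/d\pi}\;\Big|\;\boldsymbol\theta_{-i}\Big)\le\eta .
$$

The $i$-th term is the $\nu$-average of one minus the squared Hellinger affinity between $\nu(\cdot\mid\boldsymbol\theta_{-i})$ and $\pi(\cdot\mid\boldsymbol\theta_{-i})$. The definition thus constrains only single-variable conditionals.

**Proposition 1.** *For each of S1–S3,*
$$
\frac1T\sum_{s=0}^{T-1}\mathcal E(\nu_s)\le\frac{n^2\,\mathrm{KL}(\nu_0\|\pi)}{T}.
$$

## III. Learning from a sampler that has not mixed

From here on, $C$ denotes constants that depend only on $d,R,\alpha$, and $n$ is large in terms of these. We write $a\lesssim b$ for $a\le e^{C\log n/\log\log n}\,b$.

### A. Compensated births

Let $w_\phi(\theta)$ be a measurable function on $\Theta\times\Theta$ with $|w|\le W$, where $1\le W\le\sqrt n$. For $0\le t\le t_0:=1/(2W)$, define
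$$
\xi=\delta_\phi-w_\phi G,\qquad G_t=\frac{G+t\xi}{1+t\xi(\Theta)}. \tag{1}
$$
Then $G_t$ is a probability measure. The choice $w\equiv1$ is an ordinary birth.

**Theorem 1 (Metastable laws admit no profitable birth).** *Let $n\ge36$ and $\kappa=9\cdot6^\alpha/\alpha$. For any data, any $\nu$ with bounded density with respect to $\pi$, and any $A\ge1$,*
$$
\int_{2/n^2}^{t_0}\Pr_{G\sim\nu,\;\phi\sim H}\big[L(G_t)\ge A\,L(G)\big]\,dt\le\kappa\Big(\frac2A+4n^3\mathcal E(\nu)\Big).
$$

The samplers never propose the move (1). It appears only in the analysis, so $w$ may depend on the unknown truth.

### B. A compensation with small variance

For multi-indices $a$, let $\psi_a(\theta)=\theta^a/\sqrt{a!}$ and $m_a(\mu)=\int\psi_a\,d\mu$. With $h_a$ the orthonormal Hermite polynomials,
$$
F_\mu:=f_\mu/\gamma=\sum_a m_a(\mu)\,h_a .
$$
Let $\omega(x)=e^{R|x|+R^2/2}$, so that $1/\omega\le F_G\le\omega$ for every probability measure $G$ on $\Theta$. Define
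$$
\|\mu\|^2=\sum_a m_a(\mu)^2,\qquad \|\mu\|_+^2=\sum_a7^{|a|}m_a(\mu)^2,\qquad I_s(\mu)=\int F_\mu^2\,\omega^s\gamma .
$$
These quantities are equivalent at the precision that we need.

**Lemma 1.** *Every signed measure $\mu$ on $\Theta$ satisfies $\|F_\mu\|_{L^8(\gamma)}\le\|\mu\|_+\le C|\mu|$ and*
$$
I_{-3}(\mu)\le\|\mu\|^2\le I_3(\mu)\le C\|\mu\|_+^2\lesssim I_{-3}(\mu)+n^{-10}|\mu|^2 .
$$
*If $\mu=G-G'$ for probability measures $G,G'$, then $I_{-3}(\mu)/4\le h^2(f_G,f_{G'})\le I_3(\mu)$.*

**Proposition 2 (Unbiased births with small variance).** *Let $G^*$ be a probability measure on $\Theta$, and let $1/n\le\lambda\le1$. There is a function $w$ with $|w|\le5e^{R^2}/\lambda$ such that, for every probability measure $G$ on $\Theta$,*
$$
\mathbb E_{\phi\sim G^*}\,\xi=G^*-G,\qquad \mathbb E_{\phi\sim G^*}\|\xi\|^2\lesssim\lambda+\frac{\|G^*-G\|_+^2}{\lambda}.
$$

We obtain $w_\phi$ by ridge regression, so that $w_\phi G^*$ imitates $\delta_\phi$. A product of two monomials is again a monomial, so closeness of the moments of $G$ and $G^*$ implies that $w_\phi G$ imitates $\delta_\phi$ too. One function $w$ therefore serves every $G$, as Theorem 1 requires.

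### C. Learning guarantees

Let the data be i.i.d. from $f^*=f_{G^*}$. We need the base measure to cover the truth.

**Condition 1 (Coverage).** $G^*\le MH$ for some $M\ge1$.

**Theorem 2 (Density estimation in polynomial time).** *Assume Condition 1. For each of S1–S3, every starting partition and every $T\ge Mn^9$,*
$$
\mathbb E\,h^2(f_{\hat G_T},f^*)\le C\,\mathbb E\|\hat G_T-G^*\|_+^2\le(1+\log M)\,n^{-2/3+C/\log\log n}.
$$
*The expectation is over the data and the run of the sampler.*

Condition 1 can be dropped when $H$ gives polynomial mass to small balls, as the uniform law on a ball or a cube does. The bound also applies to the estimation of normal means, for which S1 was introduced. Let $\bar\theta_G(x)=\int\theta\,\gamma(x-\theta)\,G(d\theta)/f_G(x)$ be the Bayes denoiser for $G$.

**Corollary 1 (Arbitrary mixing measures).** *Suppose that $H(B(\theta,\rho))\ge\delta\rho^d$ for all $\theta\in\Theta$ and $\rho\le1$. For every $G^*$ on $\Theta$ and every $T\ge n^{2d+9}/\delta$,*
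$$
\mathbb E\,h^2(f_{\hat G_T},f^*)+\mathbb E\int|\bar\theta_{\hat G_T}-\bar\theta_{G^*}|^2f^*\lesssim\big(1+\log(1/\delta)\big)\,n^{-2/3}.
$$

## IV. A metastable state with error $n^{-2/3}$

No polynomial number of sweeps improves the exponent in Theorem 2, even when $M=2$.

**Theorem 3 (The exponent is optimal).** *Let $d=R=\alpha=1$ and $\varepsilon>0$. For all large $n$ there are a base measure $H$, uniform on $O(\log n)$ points, and a probability measure $G^*\le2H$ with the following property. With probability at least $0.9$ over the data, each of S1–S3 has a starting partition from which, with probability $1-o(1)$,*
$$
h^2(f_{\hat G_T},f^*)\ge n^{-2/3-\varepsilon}\qquad\text{for all }T\le e^{(\log n)^{3/2}}.
$$

Placing the points on a coordinate axis gives the same statement in every dimension.

The chain is trapped near a Gauss–Chebyshev quadrature rule with $K$ nodes, where $K!$ slightly exceeds $n^{1/3}$. This rule nearly matches about $2K$ moments of $G^*$, so its squared error is about $1/(2K)!\approx n^{-2/3}$. Reweighting the nodes can absorb only the first $K$ moments of a new atom. Every birth therefore has variance about $1/K!\approx n^{-1/3}$, as in Proposition 2. To make progress, the chain must create many atoms at once with finely tuned weights.

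The exact posterior has no such difficulty. In this example it lives on a simplex with $3K$ vertices. At scale $1/n$, both the metric entropy and the negative log prior mass of a neighborhood of $G^*$ are $O(K\log n)$. The standard contraction theorem [24] then gives squared Hellinger error $O(\log^2n/n)$. Thus the chain is far from mixed at times when Theorem 2 already applies.

## V. Discussion

For Gaussian mixtures with bounded means, the worst-case error exponent of polynomial-time Gibbs sampling is exactly $2/3$. This is strictly better than the exponent $1/2$ that ordinary births certify, and strictly worse than the exponent $1$ of the posterior.

The results have three limitations. First, the lower bound uses a worst-case start and a discrete base measure that depends on $n$. With a fixed smooth base measure, clusters can also drift by small amounts. Theorem 2 covers that case, but we have not determined the best exponent there. Second, we have not optimized the power $n^9$. Third, the rate uses a known covariance and bounded means. The proof of Theorem 1 applies to any positive kernel, so the main task in treating other models is to replace Proposition 2.

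## Appendix A: Proof of Proposition 1

Fix a sweep. Let $\rho_0=d\nu_s/d\pi$, and let $\rho_i$ be the density after the update of index $i$. For S1 and S2, $\rho_i=\mathbb E_\pi[\rho_{i-1}\mid\boldsymbol\theta_{-i}]$. For S3, every density is a function of the partition, and $\rho_i$ is the conditional expectation of $\rho_{i-1}$ given the partition of the other indices. In all cases $\rho_i$ is a function of $\boldsymbol\theta_{-i}$, and
$$
\mathrm{KL}(\rho_{i-1}\pi\|\pi)-\mathrm{KL}(\rho_i\pi\|\pi)=\mathrm{KL}(\rho_{i-1}\pi\|\rho_i\pi)\ge\|\sqrt{\rho_{i-1}}-\sqrt{\rho_i}\|^2_{L^2(\pi)} .
$$
The second pass of S2 can only decrease the divergence. By Cauchy–Schwarz,
$$
\mathbb E_\pi\operatorname{Var}_\pi(\sqrt{\rho_0}\mid\boldsymbol\theta_{-i})\le\|\sqrt{\rho_0}-\sqrt{\rho_i}\|_{L^2(\pi)}^2\le n\big(\mathrm{KL}(\nu_s\|\pi)-\mathrm{KL}(\nu_{s+1}\|\pi)\big).
$$
Sum over $i$ and $s$. ∎

## Appendix B: Proof of Theorem 1

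The proof is a path argument in the style of [25]. Let $g$ be a bounded version of $\sqrt{d\nu/d\pi}$, and let $\bar g(G)$ and $v(G)$ be its mean and variance under $\pi_G$. The law of $G\sim\nu$ is
$$
Z^{-1}(\bar g^2+v)L\,d\Pi. \tag{2}
$$
Since $\pi_G$ is a product measure, the Efron–Stein inequality and the law of total variance give
$$
Z^{-1}\!\int vL\,d\Pi\le\sum_i\mathbb E_\pi\operatorname{Var}_\pi(g\mid\boldsymbol\theta_{-i},G)\le\mathcal E(\nu). \tag{3}
$$

### 1. The move nearly preserves the prior

**Lemma 2.** *For every measurable $\Psi\ge0$,*
$$
\int_0^{t_0}\mathbb E_{G\sim\Pi,\,\phi\sim H}\,\Psi(G_t)\,dt\le\kappa\int\Psi\,d\Pi .
$$

*Proof.* We use two known facts.

* If $G'\sim\Pi$, $\phi\sim H$ and $s\sim\mathrm{Beta}(1,\alpha)$ are independent, then $(1-s)G'+s\delta_\phi\sim\Pi$ [26].
* $\Pi$ is the law of a normalized gamma process $\Gamma$ with shape measure $\alpha H$. If $\log c$ is bounded, the law of $c\Gamma$ has density $\exp(-\alpha\int\log c\,dH-\int(1/c-1)\,d\Gamma)$ with respect to the law of $\Gamma$ [27].

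Fix $t$ and $\phi$, and let $G'$ be the normalization of $(1-tw_\phi)G$. Apply the second fact with $c=\frac23(1-tw_\phi)\in[\frac13,1]$. It shows that the law of $G'$ is at most $3^\alpha\Pi$. Moreover, $G_t=(1-s)G'+s\delta_\phi$, where
$$
\frac{s}{1-s}=\frac{t}{\int(1-tw_\phi)\,dG}=\int\frac{t}{1-tw_\phi}\,dG' .
$$
For fixed $G'$ and $\phi$, the last expression is at most $1$ and has $t$-derivative at least $4/9$. Hence $s\le1/2$ and $ds/dt\ge1/9$. The left side of the lemma is therefore at most
$$
9\cdot3^\alpha\int_0^{1/2}\mathbb E_{G'\sim\Pi,\,\phi\sim H}\,\Psi\big((1-s)G'+s\delta_\phi\big)\,ds .
$$
The $\mathrm{Beta}(1,\alpha)$ density is at least $\alpha2^{-\alpha}$ on $[0,1/2]$, so the first fact finishes the proof. ∎

### 2. Variation along an improving path

**Lemma 3.** *Let $J=\int_0^{t_0}L(G_s)v(G_s)\,ds$. If $2/n^2\le t\le t_0$ and $L(G_t)\ge L(G)$, then*
$$
L(G)\big(\bar g(G)-\bar g(G_t)\big)^2\le3n^3J .
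$$

*Proof.* Choose $t_1\in[n^{-2},2n^{-2}]$ with $L(G_{t_1})v(G_{t_1})\le n^2J$. Since $n\ge36$,
$$
G_{t_1}\ge\big(1-t_1(1+2W)\big)G\ge(1-1/n)G .
$$
Consequently $L(G)\pi_G\le4L(G_{t_1})\pi_{G_{t_1}}$ as measures. By Jensen's inequality,
$$
L(G)\big(\bar g(G)-\bar g(G_{t_1})\big)^2\le L(G)\!\int\big(g-\bar g(G_{t_1})\big)^2d\pi_G\le4n^2J .
$$

The $i$-th factor of $\pi_{G_s}$ is proportional to $\gamma(x_i-\cdot)\,[(1-sw_\phi)G+s\delta_\phi]$. The logarithmic $s$-derivative of the bracket is bounded in absolute value by $\max(2W,1/s)=1/s$. Thus $\frac d{ds}\bar g(G_s)$ is the covariance of $g$ with a sum of $n$ independent variables bounded by $1/s$. It follows that
$$
\Big|\frac d{ds}\bar g(G_s)\Big|\le\frac{\sqrt{n\,v(G_s)}}{s},\qquad\text{and so}\qquad\big(\bar g(G_t)-\bar g(G_{t_1})\big)^2\le n^3\int_{t_1}^tv(G_s)\,ds .
$$
For $s\le t$, the measure $G_s$ is a convex combination of $G$ and $G_t$. Concavity of $\log L$ gives $L(G_s)\ge L(G)$. Combining the two estimates gives the bound $2(4n^2+n^3)J\le3n^3J$. ∎

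### 3. Conclusion

On the event $L(G_t)\ge AL(G)$, Lemma 3 gives
$$
L(G)\bar g(G)^2\le\frac2A\,L(G_t)\bar g(G_t)^2+6n^3J .
$$
Integrate over this event against $Z^{-1}\Pi(dG)H(d\phi)\,dt$. By Lemma 2, (2), (3) and $t_0\le1/2$, the result is at most $2\kappa/A+3\kappa n^3\mathcal E(\nu)$. The term $v$ in (2) adds at most $\mathcal E(\nu)/2$. ∎

## Appendix C: Moments and the control variate

Set $D=\lceil11\log n/\log\log n\rceil$. For large $n$,
$$
\sum_{j>D}\frac{(7R^2)^j}{j!}\le n^{-10}. \tag{4}
$$
We use Gaussian hypercontractivity [28] in the form
$$
\Big\|\sum_ac_ah_a\Big\|_{L^p(\gamma)}^2\le\sum_a(p-1)^{|a|}c_a^2,\qquad p\ge2. \tag{5}
$$

### 1. Proof of Lemma 1

By the multinomial theorem,
$$
\sum_{|a|=j}m_a(\mu)^2=\iint\frac{\langle\theta,\theta'\rangle^j}{j!}\,d\mu\,d\mu\le\frac{R^{2j}|\mu|^2}{j!}. \tag{6}
$$
This gives $\|\mu\|_+\le C|\mu|$. Together with (4) it gives
$$
\|\mu\|_+^2\le7^D\|\mu\|^2+n^{-10}|\mu|^2. \tag{7}
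$$
The $L^8$ bound is (5). Every power of $\omega$ is $\gamma$-integrable, so Hölder's inequality gives $I_3\le C\|\mu\|_+^2$. Also $I_{-3}\le I_0=\|\mu\|^2\le I_3$.

If $\|\mu\|<n^{-5}|\mu|$, then (7) gives $\|\mu\|_+^2\lesssim n^{-10}|\mu|^2$. Otherwise it gives $\|\mu\|_+\lesssim\|\mu\|$. In that case $\|\mu\|^4\le I_{-3}I_3\lesssim I_{-3}\|\mu\|^2$, so $\|\mu\|_+^2\lesssim I_{-3}$.

The last claim follows from $h^2(f_G,f_{G'})=\int F_\mu^2(\sqrt{F_G}+\sqrt{F_{G'}})^{-2}\gamma$. ∎

### 2. Proof of Proposition 2

Regard $\psi=(\psi_a)_a$ and $m=(m_a)_a$ as vectors in $\ell^2$, so that $\langle\psi(\theta),\psi(\theta')\rangle=e^{\langle\theta,\theta'\rangle}$. Let $\tilde\psi=\psi-m(G^*)$ and $\Sigma=\int\tilde\psi\otimes\tilde\psi\,dG^*$. Define
$$
u_\phi(\theta)=\big\langle\tilde\psi(\phi),(\Sigma+\lambda)^{-1}\tilde\psi(\theta)\big\rangle,\qquad w_\phi=1+u_\phi .
$$
Then $|u|\le4e^{R^2}/\lambda$, and $u$ has $G^*$-mean zero in each argument. This proves the bound on $w$ and the formula for the mean of $\xi$.

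With $\mu=G^*-G$, write
$$
\xi=\mu+(\delta_\phi-G^*-u_\phi G^*)+u_\phi\mu .
$$
The first term satisfies $\|\mu\|^2\le\|\mu\|_+^2/\lambda$.

The second term has moment vector $\lambda(\Sigma+\lambda)^{-1}\tilde\psi(\phi)$. If $s_j$ are the eigenvalues of $\Sigma$, its mean squared norm is
$$
\sum_j\frac{\lambda^2s_j}{(s_j+\lambda)^2}\le\sum_j\min(\lambda,s_j)\le(D+1)^d\lambda+n^{-10}\lesssim\lambda .
$$
For the second inequality, note that there are at most $(D+1)^d$ coordinates with $|a|\le D$, and that by (4) the trace of $\Sigma$ on the remaining coordinates is at most $n^{-10}$.

The third term has moment vector $B(\Sigma+\lambda)^{-1}\tilde\psi(\phi)$, where $B=\int\psi\otimes\tilde\psi\,d\mu$. Since $\Sigma(\Sigma+\lambda)^{-2}\preceq1/\lambda$, its mean squared norm is at most $\|B\|_{\mathrm{HS}}^2/\lambda$. Now $B=\int\psi\otimes\psi\,d\mu-m(\mu)\otimes m(G^*)$, and
$$
\Big\|\int\psi\otimes\psi\,d\mu\Big\|_{\mathrm{HS}}^2=\iint e^{2\langle\theta,\theta'\rangle}d\mu\,d\mu=\sum_a2^{|a|}m_a(\mu)^2\le\|\mu\|_+^2 .
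$$
Hence $\|B\|_{\mathrm{HS}}\le C\|\mu\|_+$. ∎

## Appendix D: Proofs of the learning guarantees

### 1. An event for the data

Write $\mathbb P_n$ for the empirical average and $\mathbb P$ for the expectation under $f^*$. Let $\Phi(x)=(7^{-|a|/2}h_a(x))_a$. Then $F_\mu(x)$ is the inner product of $\Phi(x)$ with a vector of length $\|\mu\|_+$.

By (5) with $p=6$, the $L^3(\gamma)$ norm of $|\Phi|^2$ is at most $\sum_a(5/7)^{|a|}\le C$. Hölder's inequality then gives $\mathbb P[|\Phi|^4\omega^4]\le C$. Define
$$
S=\mathbb P_n[|\Phi|^2\omega^2],\qquad N_1=\big|(\mathbb P_n-\mathbb P)[\Phi/F_{G^*}]\big|,\qquad N_2=\big\|(\mathbb P_n-\mathbb P)[\omega^{-2}\,\Phi\otimes\Phi]\big\|_{\mathrm{HS}} .
$$
Each of $\operatorname{Var}S$, $\mathbb EN_1^2$ and $\mathbb EN_2^2$ is at most $C/n$. By Chebyshev's inequality, the event
$$
\mathcal G=\{S\le C,\;N_2\le n^{-1/6}\}
$$
has probability at least $1-Cn^{-2/3}$. It has three consequences.

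First, for every signed measure $\xi$ and probability measure $G$,
$$
\mathbb P_n[(f_\xi/f_G)^2]\le C\|\xi\|_+^2. \tag{8}
$$

Second, put $\mu=G^*-G$ and $e(G)=\|\mu\|_+$. Since $\mathbb P[F_\mu/F_{G^*}]=0$,
$$
\mathbb P_n\Big[\frac{f^*}{f_G}-1\Big]=\mathbb P_n\Big[\frac{F_\mu}{F_{G^*}}\Big]+\mathbb P_n\Big[\frac{F_\mu^2}{F_{G^*}F_G}\Big]\ge-N_1e(G)+I_{-3}(\mu)-N_2e(G)^2 .
$$
Apply Lemma 1 to the middle term and the arithmetic–geometric mean inequality to the first. For $\Lambda=e^{C\log n/\log\log n}$ with $C$ large enough, we obtain
$$
\mathbb P_n[f^*/f_G-1]\ge e(G)^2/\Lambda-\Lambda N_1^2-1/n\qquad\text{for all }G. \tag{9}
$$

Third, $d\nu_0/d\pi=\mathbf 1_c/\pi(c)$, where $c$ is the starting partition. Every partition has prior probability at least $(\min(1,\alpha)/(n+\alpha))^n$. The marginal likelihoods of two partitions differ by a factor of at most $\prod_i\omega(x_i)^2\le e^{nS}$. Therefore
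$$
\mathrm{KL}(\nu_0\|\pi)=\log(1/\pi(c))\le n^2, \tag{10}
$$
and every $\nu_s$ has bounded density.

### 2. Proof of Theorem 2

Fix data in $\mathcal G$. Take $\lambda=n^{-1/3}$, the function $w$ of Proposition 2, and $W=5e^{R^2}/\lambda$. Define
$$
Y=\mathbb P_n[f_\xi/f_G]-\xi(\Theta),\qquad V=\mathbb P_n[(f_\xi/f_G)^2].
$$
We have $tf_\xi/f_G\ge-1/2$ and $t\xi(\Theta)\ge-1/2$. Since $z-z^2\le\log(1+z)\le z$ for $z\ge-1/2$,
$$
\log\frac{L(G_t)}{L(G)}\ge n\,(tY-t^2V). \tag{11}
$$
As $|\xi|\le2\sqrt n$, (8) gives $|Y|\le C\sqrt n$. Enlarging $\Lambda$ if necessary, Proposition 2, Lemma 1 and (8) give
$$
\mathbb E_{\phi\sim G^*}Y=\mathbb P_n[f^*/f_G-1],\qquad\mathbb E_{\phi\sim G^*}V\le\Lambda\big(\lambda+e(G)^2/\lambda\big). \tag{12}
$$

Set $\tau=\lambda/(4\Lambda^2)$ and $A=Mn^2$. For large $n$ we have $n^{-1/2}\le\tau$ and $2\tau\le t_0$. Draw independently $G\sim\frac1T\sum_{s<T}\nu_s$, $\phi\sim G^*$, and $t$ uniform on $[\tau,2\tau]$. By Condition 1, Theorem 1, Proposition 1 and (10),
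$$
\Pr[L(G_t)\ge AL(G)]\le\frac{M\kappa}{\tau}\Big(\frac2A+\frac{4n^7}T\Big)\le6\kappa n^{-3/2}.
$$
Outside this event, (11) gives $Y\le\log A/(n\tau)+2\tau V$. Hence
$$
\mathbb EY\le\frac{\log A}{n\tau}+2\tau\,\mathbb EV+\frac Cn .
$$
Substituting (9) and (12) gives
$$
\frac{\mathbb Ee(G)^2}{\Lambda}\le4\Lambda^2n^{-2/3}\log A+\frac{n^{-2/3}}{2\Lambda}+\frac{\mathbb Ee(G)^2}{2\Lambda}+\Lambda N_1^2+\frac Cn .
$$
Thus $\mathbb Ee(G)^2\lesssim n^{-2/3}\log A+N_1^2$ for data in $\mathcal G$.

Now average over the data, using $e(G)\le C$ outside $\mathcal G$. This gives $\mathbb Ee(G)^2\lesssim(1+\log M)n^{-2/3}$. We may draw $G$ by choosing a uniform time $s<T$ on the trajectory and sampling given $\boldsymbol\theta^s$. Then $\hat G_T$ is the conditional mean of $G$ given the trajectory. Jensen's inequality and Lemma 1 complete the proof. ∎

### 3. Proof of Corollary 1

Let $Q=\int H(\cdot\mid B(\theta,n^{-2}))\,G^*(d\theta)$. Then $Q\le(n^{2d}/\delta)H$ and $\|Q-G^*\|_+\le Cn^{-2}$. Samples of size $n$ from $f_Q$ and $f^*$ are within total variation distance $1/n$. Since $\|\cdot\|_+$ is bounded on probability measures, Theorem 2 applied to $Q$ gives
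$$
\mathbb E\|\hat G_T-G^*\|_+^2\lesssim\big(1+\log(1/\delta)\big)\,n^{-2/3}.
$$
This bounds the Hellinger risk.

For the denoiser, put $\mu=G^*-G$, and let $\theta^{(j)}$ denote the $j$-th coordinate. The $j$-th coordinate of $\bar\theta_{G^*}-\bar\theta_G$ is $(F_{\theta^{(j)}\mu}-\bar\theta_G^{(j)}F_\mu)/F_{G^*}$. By (5),
$$
\|F_{\theta^{(j)}\mu}\|_{L^4(\gamma)}^2\le\sum_a3^{|a|-1}a_j\,m_a(\mu)^2\le\|\mu\|_+^2 .
$$
Since $|\bar\theta_G|\le R$, Hölder's inequality gives $\int|\bar\theta_G-\bar\theta_{G^*}|^2f^*\le C\|\mu\|_+^2$. ∎

## Appendix E: Proof of Theorem 3

We fix $0<\varepsilon<1/10$ and prove the statement with $3\varepsilon$ in place of $\varepsilon$. Let $\beta=1/3+\varepsilon$, and let $K$ be the largest integer with $K!\le n^\beta$. Then $K\sim\beta\log n/\log\log n$. We repeatedly use
$$
C^K=n^{o(1)},\qquad(\log n)^K=n^{O(1)},\qquad s!=n^{c\beta+o(1)}\ \text{ when }s=(c+o(1))K .
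$$

### 1. Construction

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. Let $\mathcal N$ and $\mathcal Z$ be the zero sets of $\mathsf T_K$ and of $\mathsf T_{3K}=4\mathsf T_K^3-3\mathsf T_K$. Thus $\mathcal N\subset\mathcal Z$, and $\mathsf T_K^2=3/4$ on $\mathcal X=\mathcal Z\setminus\mathcal N$.

Let $H$ be uniform on $\mathcal Z$, let $G^\circ$ be uniform on $\mathcal N$, and write $f^\circ=f_{G^\circ}$. Both measures are Gauss quadrature rules for the arcsine law, so their moments agree below order $2K$. By (6),
$$
\|H-G^\circ\|\le n^{-\beta+o(1)}. \tag{13}
$$

**Lemma 4.** *Let $\mathcal S\subseteq\mathcal Z$ have $s$ points.*

*(i) Every signed measure $\mu$ on $\mathcal Z$ satisfies $|\mu|\le C^K\big(\sqrt{s!}\,\|\mu\|+\sum_{y\notin\mathcal S}|\mu(y)|\big)$.*

*(ii) For every $y\in\mathcal Z$, some signed measure $\mu$ on $\mathcal S$ satisfies $\|\delta_y-\mu\|\le C^K/\sqrt{s!}$.*

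*Proof.* Let $q_z$, $z\in\mathcal S$, be the Lagrange polynomials of $\mathcal S$. We have
$$
\prod_{y\in\mathcal Z\setminus\{z\}}|z-y|=2^{1-3K}|\mathsf T_{3K}'(z)|\ge2^{-3K},
$$
and each factor is at most $2$. So the denominator of $q_z$ has absolute value at least $2^{-6K}$, and the absolute values of its coefficients sum to at most $2^{9K}$.

Part (i) follows from $\mu(z)=\int q_z\,d\mu-\sum_{y\notin\mathcal S}q_z(y)\mu(y)$ and $|\int\theta^jd\mu|\le\sqrt{j!}\,\|\mu\|$. For (ii), take $\mu=\sum_zq_z(y)\delta_z$. The moments of $\delta_y-\mu$ vanish below order $s$, and (6) bounds the rest. ∎

Taking $\mathcal S=\mathcal Z$ gives $|\mu|\le n\|\mu\|$. The remainder in Lemma 1 is therefore negligible for measures on $\mathcal Z$. In particular, the inner product $\langle\mu,\mu'\rangle_\circ=\int f_\mu f_{\mu'}/f^\circ$ defines a norm within a factor $n^{o(1)}$ of $\|\cdot\|$.

Choose $\mathcal S\supset\mathcal N$ with $\lceil(2-\varepsilon)K\rceil$ points. Let $\zeta$ be the orthogonal projection of $H-G^\circ$, in this inner product, onto the signed measures on $\mathcal S$. Define
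$$
G^*=H-\zeta .
$$
By (13) and Lemma 4(i), $|\zeta|\le n^{-\varepsilon\beta/2+o(1)}$, so $0\le G^*\le2H$. Also $G^*(\mathcal Z)-1=\langle G^*-G^\circ,G^\circ\rangle_\circ=0$. Hence $G^*$ is a probability measure.

The gradient of the population log-likelihood at $G^\circ$ is
$$
\mathcal D(y)=\langle G^*-G^\circ,\delta_y\rangle_\circ=\mathbb P\big[\gamma(x-y)/f^\circ(x)\big]-1 .
$$
Orthogonality, (13) and Lemma 4(ii) give
$$
\max_{y\in\mathcal Z}|\mathcal D(y)|\le n^{-\beta-(1-\varepsilon/2)\beta+o(1)}\le n^{-2/3-3\varepsilon/2}. \tag{14}
$$

### 2. The likelihood of sparse measures

Let $\|\mu\|_*^2=\mathbb P[(f_\mu/f^\circ)^2]$. By Lemma 1, for measures on $\mathcal Z$ this norm is within a factor $n^{o(1)}$ of $\|\mu\|$, and $\mathbb P[(f_\mu/f^\circ)^4]\le n^{o(1)}\|\mu\|_*^4$.

Let $\mathbf z(x)\in\mathbb R^{3K}$ list an $L^2(f^*)$-orthonormal basis of the functions $f_\mu/f^\circ$. Then $\mathbb P|\mathbf z|^2=3K$ and $\mathbb P|\mathbf z|^4=n^{o(1)}$. By Markov's inequality, the following hold together with probability at least $0.9$:
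$$
|(\mathbb P_n-\mathbb P)\mathbf z|^2\le\frac{60K}n,\qquad\tfrac12I\preceq\mathbb P_n[\mathbf z\mathbf z^\top]\preceq2I,\qquad\max_i|\mathbf z(x_i)|\le n^{0.3},\qquad\mathbb P_n[\omega^2]\le\sqrt n. \tag{15}
$$
Fix such data.

Set $b=n^{-1/3+\varepsilon}$ and $r=\lfloor K/\log K\rfloor$. Call a probability measure $G$ on $\mathcal Z$ *sparse* if at most $r+1$ points of $\mathcal X$ have weight above $2b$. For sparse $G$, put $\mu=G-G^\circ$ and $\varrho=\sqrt n\,\|\mu\|_*$. Apply Lemma 4(i) to the union of $\mathcal N$ with those points. It gives
$$
|\mu|\le n^{o(1)}\big(n^{-1/3+\varepsilon/2}\varrho+b\big). \tag{16}
$$
By (14) and (16), $n\,|\mathbb P[f_\mu/f^\circ]|=n\,|\int\mathcal D\,d\mu|\le1+\varrho$. So by (15), the numbers $z_i=f_\mu(x_i)/f^\circ(x_i)$ satisfy
$$
\Big|\sum_iz_i\Big|\le1+9\sqrt K\varrho,\qquad\frac{\varrho^2}2\le\sum_iz_i^2\le2\varrho^2,\qquad|z_i|\le n^{-0.2}\varrho .
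$$
Since $\log(1+z)\le z-z^2/(2+2|z|)$ for $z>-1$,
$$
\ell(G):=\log\frac{L(G)}{L(G^\circ)}\le1+9\sqrt K\varrho-\tfrac18\min(\varrho^2,n^{0.2}\varrho).
$$
For a lower bound we use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Every sparse $G$ therefore satisfies
$$
\ell(G)\le200K,\qquad\ell(G)\le-\log^3n\ \text{ if }\varrho>\log^2n,\qquad\ell(G)\ge-30K\ \text{ if }\varrho\le2. \tag{17}
$$

### 3. The bottleneck

Use the linear coordinates
$$
G=G^\circ+u+\sum_{y\in\mathcal X}p_y(\delta_y-G^\circ),
$$
where $u$ is a signed measure on $\mathcal N$ of total mass zero and $p_y=G(y)$. Define three sets of sparse measures.

* $\mathcal A$: those with $\sqrt n\,\|u\|_*\le1$ and all $p_y\le n^{-2}$. These have $\varrho\le2$.
* $\mathcal W$: those with $\varrho\le\log^2n$ and at least $r$ coordinates $p_y\ge b/2$.
* $\mathcal W'$: those with $\varrho>\log^2n$.

Under the prior, the weights are Dirichlet with all parameters equal to $a=1/(3K)$. Their density is a constant times $\prod_{z\in\mathcal N}G(z)^{a-1}\prod_{y\in\mathcal X}p_y^{a-1}$. On $\mathcal A\cup\mathcal W$, (16) gives $|G-G^\circ|\le n^{-1/6}$. There the density is within a factor $2$ of $c_0\prod_yp_y^{a-1}$, for some $c_0$ that does not depend on $G$.

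Let $\mathfrak v$ be $c_0$ times the volume of $\{u:\sqrt n\|u\|_*\le1\}$. By Lemma 4(i), every $u$ in this ball and every $p\in[0,n^{-2}]^{2K}$ define a probability measure. Hence
$$
\Pi(\mathcal A)\ge\tfrac12\mathfrak v\,(n^{-2a}/a)^{2K}=\tfrac12\mathfrak v\,a^{-2K}n^{-4/3}.
$$

To bound $\Pi(\mathcal W)$, choose $r$ coordinates that are at least $b/2$, in at most $4^K$ ways, and fix the other $p_y$. Two members of $\mathcal W$ with these fixed values differ by a measure on $K+r$ points, whose $\|\cdot\|_*$ norm is at most $2\log^2n/\sqrt n$. By Lemma 4(i), each chosen coordinate is confined to an interval of length $n^{-1/3+\varepsilon/2+o(1)}$. Its density factor is at most $2/b$, so it contributes $n^{-\varepsilon/2+o(1)}$. Each other $p_y$ contributes at most $1/a$. For fixed $p$, the vector $u$ lies in a $\|\cdot\|_*$-ball of radius $2\log^2n/\sqrt n$. Therefore
$$
\Pi(\mathcal W)\le2\mathfrak v\,(8\log^2n)^K\,a^{-2K}\,n^{-(\varepsilon/2-o(1))r}.
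$$
With (17), this gives $\pi(\mathcal W)/\pi(\mathcal A)\le n^{O(1)-(\varepsilon/2-o(1))r}$.

For $\mathcal W'$ a crude estimate suffices. The set $\mathcal A$ contains $(1-n^{-2})G^\circ+n^{-2}G'$ for every probability measure $G'$ on $\mathcal Z$, and the Dirichlet density is at least $a^{3K}$. So $\Pi(\mathcal A)\ge n^{-7K}$, and (17) gives $\pi(\mathcal W')/\pi(\mathcal A)\le n^{7K}e^{30K-\log^3n}$. For large $n$ we conclude that
$$
\pi(\mathcal W\cup\mathcal W')\le n^{-\varepsilon r/3}\,\pi(\mathcal A). \tag{18}
$$

### 4. The chain does not escape

For a state $\boldsymbol\theta$, let $n_y$ be the number of observations with location $y$. Call $y\in\mathcal X$ *heavy* if $n_y\ge bn$. Let $\Omega_0$ be the set of states with $n_y=0$ on all of $\mathcal X$. Let $\mathcal B$ be the set of states that have at most $r+1$ heavy points, and have either at least $r$ heavy points or $\sum_{y\in\mathcal X}n_y\ge n/4$.

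Given $\boldsymbol\theta$, the weights of $G$ are Dirichlet with parameters $a+n_y$. By Chebyshev's inequality, with probability at least $1/2$ we have $|G(y)-n_y/n|\le b/2$ for all $y$. If $\boldsymbol\theta\in\mathcal B$, such a $G$ is sparse, and it has either $r$ coordinates $p_y\ge b/2$ or $G(\mathcal X)\ge1/5$. In the second case (16) forces $\varrho>\log^2n$. Thus $\pi(\mathcal B)\le2\pi(\mathcal W\cup\mathcal W')$.

Given $G\in\mathcal A$, the probability that $\boldsymbol\theta\notin\Omega_0$ is at most $2Kn^{-2}\sum_i\omega(x_i)^2\le1/2$. So $\pi(\Omega_0)\ge\pi(\mathcal A)/2$, and (18) gives
$$
\pi(\mathcal B)\le4n^{-\varepsilon r/3}\,\pi(\Omega_0).
$$

Draw a state from $\pi(\cdot\mid\Omega_0)$, redraw its cluster locations one at a time, and run $T_{\max}=\lfloor e^{(\log n)^{3/2}}\rfloor$ sweeps. This takes at most $3nT_{\max}$ elementary updates. Each update preserves $\pi$, so the law of the state always stays below $\pi/\pi(\Omega_0)$. The probability of ever visiting $\mathcal B$ is therefore at most
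$$
12\,nT_{\max}\,n^{-\varepsilon r/3}=o(1).
$$
Each update increases $n_y$ for at most two points $y$, so the number of heavy points cannot jump over $\{r,r+1\}$. If $\mathcal B$ is never visited, that number stays below $r$, and $\sum_{y\in\mathcal X}n_y<n/4$ at all times.

After the locations are redrawn, the law of the run depends on the initial state only through its partition. By averaging, some fixed starting partition has $\hat G_T(\mathcal X)\le1/4+1/n$ for all $T\le T_{\max}$, with probability $1-o(1)$.

Finally, $G^*(\mathcal X)=2/3+o(1)$, so on this event $\int\mathsf T_K^2\,d(G^*-\hat G_T)\ge1/4$. The absolute values of the coefficients of $\mathsf T_K^2$ sum to at most $16^K$. Hence
$$
\|G^*-\hat G_T\|\ge\frac1{4\cdot16^K\sqrt{(2K)!}}=n^{-\beta-o(1)} .
$$
By Lemma 1, $h^2(f_{\hat G_T},f^*)\ge n^{-2\beta-o(1)}\ge n^{-2/3-3\varepsilon}$. ∎
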